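\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{$L^p$ Equilibria beyond a Fold of the Riccati Equation in Time-Inconsistent LQ Control with Controlled Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
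\maketitle

\begin{abstract}
We study a time-inconsistent linear quadratic problem with $C^1$ coefficients, in which the control multiplies a Brownian motion and a compensated Poisson measure, and the state is penalized only at the terminal time. The Riccati equation for open-loop equilibria depends on the noise only through its covariance. We ask whether this is also true of the existence of equilibria, and show that it is not once controls in $L^p$, $1<p<2$, are admitted and compared through their cost increments. Assume that the second order equilibrium condition holds, that the noise and the terminal weight are nondegenerate, and that the Riccati equation ends at a time $t_0>0$ in a fold, a square-root singularity that is stable under perturbation. If the noise in the critical control direction has no Gaussian part and its L\'evy measure integrates $|z|^2\log(1/|z|)$ near zero, then every square-integrable control on $[0,t_1]$, $t_1<t_0$, extends to an equilibrium, from every initial state. Otherwise no equilibrium exists for initial states outside a hyperplane. For those initial states there is no square-integrable equilibrium in either case. Both alternatives occur, with the same covariance, in uniformly convex planar mean-variance and regulator problems.
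\end{abstract}

\textbf{Key words}: Time inconsistency, Open-loop equilibrium, Jump diffusion, Non-symmetric Riccati equation, Impasse point, Indeterminacy.

\section{Introduction}

Mean-variance criteria, non-exponential discounting and state-dependent targets all make a control problem time-inconsistent. Alia, Chighoub and Sohail \cite{ACS} treat the three together, for a linear system driven by a Brownian motion and a Poisson measure. The jumps enter their Riccati system only through second moments, so Brownian noise with the same covariance gives the same feedback. It is natural to ask whether jumps ever matter: can a problem with jumps have equilibria when its Brownian counterpart has none? We answer this question for the system
\begin{equation}\label{state}
dX(s)=B(s)u(s)\,ds+\sum_{j=1}^dD_j(s)u(s)\,dW^j(s)+\int_ZF(s,z)u(s)\,\tilde N(ds,dz),\qquad X(0)=x_0,
\end{equation}
with $X(s)\in\R^n$ and $u(s)\in\R^m$. The player acting at time $t$, in the state $\xi$, has the cost
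\begin{equation}\label{cost}
\begin{split}
J(t,\xi,u)=\E^t\Big[&\frac12\int_t^T\langle R(t,s)u(s),u(s)\rangle ds+\langle\mu(t)\xi,X(T)\rangle\\
&+\frac12\langle G(t)X(T),X(T)\rangle+\frac12\langle\bar G(t)\E^tX(T),\E^tX(T)\rangle\Big].
\end{split}
\end{equation}
Up to a change of variables (Remark \ref{drift}), this is the homogeneous problem of \cite{ACS} without running state cost and without state-dependent noise.

The game theoretic approach to time inconsistency goes back to Strotz \cite{St}. Hu, Jin and Zhou \cite{HJZ1,HJZ2} introduced open-loop equilibria for stochastic LQ problems, characterized them by a flow of forward-backward equations, and proved uniqueness for a scalar state when the Riccati system is solvable. Wang \cite{Wa} obtained characterizations and uniqueness for mean-field dynamics, Sun and Guo \cite{SG} allowed jumps with random coefficients, and Hamaguchi \cite{Ha} solved nonlinear flows on short horizons. The constructions in these works, like the decoupling method of \cite{MWZZ}, need a short horizon or a regular decoupling equation. For time-consistent problems with jumps, uniform convexity gives a solution of the Riccati equation \cite{DWXZ}. Under time inconsistency, Chen, Li and Wang \cite{CLW} found a planar infinite-horizon problem with positive weights and no stationary linear closed-loop equilibrium. At the other extreme, multiple equilibria are known in discrete time on an infinite horizon \cite{KS,VW}. Backward equations with jumps have been studied in $L^p$, $p<2$, in \cite{KP,Ya}. We know of no published result on the equilibria of \eqref{state}--\eqref{cost} that distinguishes between noises with the same covariance.

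The purpose of this paper is to give such a result, with a sharp criterion. We assume $C^1$ coefficients, the second order condition of \cite{ACS}, an invertible weight $G$ and elliptic noise. We suppose that the Riccati equation, solved backward from $T$, ends at $t_0\in(0,T)$ in a \emph{fold}. This means that the matrix inverted in the feedback law becomes singular in a transversal way. Its kernel is then spanned by one vector $w\in\R^m$, and the criterion is
\begin{equation}\label{J}
D_j(t_0)w=0\ \text{ for all } j,\qquad \int_Z|F(t_0,z)w|^2\log^+\frac1{|F(t_0,z)w|}\,\theta(dz)<\infty,\tag{J}
\end{equation}
where $\theta$ is the intensity of the jumps. Theorem \ref{main} gives the following alternative for $L^p$ controls, $1<p<2$.
\begin{itemize}
\item If \eqref{J} fails, there is no equilibrium unless $x_0$ lies in a certain hyperplane.
\item If \eqref{J} holds, then for every $x_0$ and $t_1<t_0$, every square-integrable control on $[0,t_1]$ is the beginning of an equilibrium.
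\end{itemize}
The time $t_0$ need not be small. For $p=2$ the first conclusion holds for every noise, so the phenomenon lies just outside the admissible class of \cite{ACS}. For $p<2$ the cost itself may be infinite, but the change of cost caused by a deviation is finite, and the definition of an equilibrium uses only this change. The first alternative shows that infinite costs do not by themselves create equilibria.

The proof continues the Riccati equation through the fold with complex values. The gain has size $|s-t_0|^{-1/2}$, and \eqref{J} is exactly the condition under which the noise can integrate it. Real parts of the resulting processes are equilibria on a final time interval. Their imaginary parts provide a free random parameter, which we use to cancel the incentives of all earlier players.

Section 2 sets up the problem, and Section 3 extends the maximum principle to $L^p$ controls. Section 4 contains the main theorem. Section 5 applies it to planar versions of the two models of \cite{ACS}. Three technical proofs are in the Appendix.

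\section{Problem setting}

Let $(\mathcal F_t)_{t\in[0,T]}$ be the augmented filtration of a $d$-dimensional Brownian motion $W$ and an independent Poisson measure $N$ on $[0,T]\times Z$. Here $Z$ is a Borel subset of a Euclidean space, and the compensator is $\theta(dz)ds$ with $\theta$ $\sigma$-finite. We write $\E^t=\E[\,\cdot\,|\mathcal F_t]$.

\subsection{Notations}

To treat the two noises together, let $\bar Z=\{1,\dots,d\}\sqcup Z$. Let $\nu$ be the counting measure on $\{1,\dots,d\}$ and $\theta$ on $Z$. Put $\cM(ds,\{j\})=dW^j(s)$ and $D(s,j)=D_j(s)$, and on $Z$ put $\cM=\tilde N$ and $D=F$. The noise in \eqref{state} is then $\int_{\bar Z}D(s,z)u(s)\cM(ds,dz)$. Integrals in $z$ are over $\bar Z$ unless stated otherwise. We also use the following notations.
\begin{itemize}
\item $\mathbb L^p$ is the space of random variables with $\|\eta\|_p^p=\E|\eta|^p<\infty$.
\item $\cL^p(a,b)$ is the space of predictable processes with $\E\int_a^b|u|^pds<\infty$, and $\cL^p=\cL^p(0,T)$.
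\item $\cS^p(a,b)$ is the space of adapted c\`adl\`ag processes with $\E\sup_{[a,b]}|X|^p<\infty$, and $X_-(s)=X(s-)$.
\item For a predictable $k(s,z)$, we put
\[
[k]_{a,b}=\sum_{j=1}^d\int_a^b|k(s,j)|^2ds+\int_a^b\!\!\int_Z|k(s,z)|^2N(ds,dz),\qquad [k]=[k]_{0,T}.
\]
\end{itemize}
Note that $[k]^{1/2}$ is pathwise a seminorm. Identities between controls or integrands hold $ds\otimes d\mathbb P$-a.e., and in them we need not distinguish $X$ from $X_-$. The letter $C$ denotes a constant that may change from line to line.

We use three standard facts \cite{Ap,JS,LLP}. If $p\ge1$ and $\E[k]^{p/2}<\infty$, then $\int_0^\cdot\!\int k\,d\cM$ is a well defined martingale whose $\cS^p$ norm is equivalent to $\|[k]^{1/2}\|_p$ (the BDG inequality). For $1<p\le2$,
\begin{equation}\label{small}
\E[k]^{p/2}\le C\,\E\Big(\iint|k|^2d\nu\,ds\Big)^{p/2},\qquad \E[k1_Z]^{p/2}\le\E\int\!\!\int_Z|k|^pd\theta\,ds,
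\end{equation}
by Lenglart's inequality and the subadditivity of $x\mapsto x^{p/2}$, respectively. For $q\ge2$, Kunita's inequality gives
\begin{equation}\label{kunita}
\E\Big|\iint k\,d\cM\Big|^q\le C\,\E\Big(\iint|k|^2d\nu\,ds\Big)^{q/2}+C\,\E\int\!\!\int_Z|k|^qd\theta\,ds.
\end{equation}

\subsection{Problem statement}

All coefficients are real and deterministic. We consider the following assumptions.
\begin{enumerate}
\item[\textbf{(H1)}] $B,G,\bar G,\mu$ are $C^1$ on $[0,T]$, and $R$ is $C^1$ on $\{0\le t\le s\le T\}$. The matrices $R,G,\bar G$ are symmetric. The function $D$ is bounded and measurable, and $s\mapsto D(s,\cdot)$ is $C^1$ with values in $L^2(\nu)$.
\item[\textbf{(H2)}] For all $t$, $\ S(t):=R(t,t)+\int D(t,z)^\top G(t)D(t,z)\,\nu(dz)\ge0$.
\item[\textbf{(H3)}] For all $t$, the matrix $G(t)$ is invertible and
\[
\Sigma(t,y):=\int D(t,z)^\top yy^\top D(t,z)\,\nu(dz)>0\quad\text{for all } y\in\R^n\setminus\{0\}.
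\]
\end{enumerate}
Assumption (H2) is the second order condition (3.13) of \cite{ACS}; it holds if $R,G\ge0$. For $m=1$, the second part of (H3) says that the covariance matrix of the noise is positive definite.

For $1<p\le2$, the admissible controls are
\[
\cU^p=\{u\in\cL^p:\ \E[Du]^{p/2}<\infty\},\qquad \|u\|_{\cU^p}=\|u\|_{\cL^p}+\|[Du]^{1/2}\|_p .
\]
For $u\in\cU^p$, equation \eqref{state} defines $X\in\cS^p(0,T)$. These spaces decrease as $p$ increases, and $\cU^2=\cL^2$ is the usual admissible class. We put
\[
Y(s)=\E^sX(T),\qquad H=G+\bar G .
\]

\begin{remark}\label{drift}
A drift $A(s)X(s)$, with $A$ continuous, may be added to \eqref{state}. If $\Gamma'=-\Gamma A$ and $\Gamma(T)=I$, the substitution $X\to\Gamma X$ removes it. This leaves $X(T)$ and $\cU^p$ unchanged, and replaces $B,D,\mu$ by $\Gamma B,\Gamma D,\mu\Gamma^{-1}$.
\end{remark}

\subsection{An example of an admissible control}

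For $p<2$ the space $\cU^p$ depends on the type of the noise. Take $n=m=T=1$ and $u(s)=s^{-1/2}$. If the noise is a Brownian motion, then $[Du]=\infty$ and the state equation has no meaning. If it is a compensated Poisson process of rate one, which has the same covariance, then \eqref{small} gives
\[
\E[Du]^{p/2}\le\int_0^1s^{-p/2}ds<\infty\quad\text{for every } p<2 .
\]
This is an instance of the classical integrability criterion for L\'evy noise \cite{RR}. We shall see that the equilibrium condition itself produces this singularity, even when all coefficients are constant.

\section{Characterization of equilibrium strategies}

Let $u\in\cU^p$, $0\le t<t+\varepsilon\le T$, and let $v$ be bounded and $\mathcal F_t$-measurable. The spike variation $u^\varepsilon=u+v1_{(t,t+\varepsilon]}$ changes $X(T)$ by
\[
\chi=\int_t^{t+\varepsilon}Bv\,ds+\chi_0,\qquad \chi_0=\int_t^{t+\varepsilon}\!\!\int Dv\,d\cM .
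\]
By \eqref{kunita}, $\chi$ has moments of all orders. Hence the increment
\begin{equation}\label{incr}
\begin{split}
\Delta J(t,\varepsilon,v)=\E^t\Big[&\int_t^{t+\varepsilon}\langle R(t,s)(u(s)+\tfrac12v),v\rangle ds\\
&+\big\langle G(t)(X(T)+\tfrac12\chi)+\bar G(t)\E^t[X(T)+\tfrac12\chi]+\mu(t)X(t),\chi\big\rangle\Big]
\end{split}
\end{equation}
is well defined. It is obtained by subtracting the two costs before integrating, in the spirit of the overtaking criterion \cite{vW}. For $u\in\cU^2$ it equals $J(t,X(t),u^\varepsilon)-J(t,X(t),u)$.

\begin{definition}
A control $u\in\cU^p$ is an \emph{open-loop Nash equilibrium} if, for every $t\in[0,T)$, every bounded $\mathcal F_t$-measurable $v$ and every sequence $\varepsilon_k\downarrow0$,
\[
\liminf_{k\to\infty}\varepsilon_k^{-1}\Delta J(t,\varepsilon_k,v)\ge0\quad\text{a.s.}
\]
\end{definition}

For $p=2$ this is the notion of \cite{HJZ2}. The proof of Theorem \ref{smp} shows that for an equilibrium the lower limit is a limit, as required in \cite{ACS}.

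\subsection{The adjoint operator}

Let $1<p\le2$ and $1/p+1/q=1$. Let $P:[0,T]\to\R^{n\times n}$ be bounded and measurable, and let $\eta\in\mathbb L^p$ be $\R^n$-valued. We define $\cD^P\eta\in\cL^p$ by
\begin{equation}\label{dual}
\E\int_0^T\langle\cD^P\eta(s),v(s)\rangle ds=\E\Big\langle\eta,\int_0^T\!\!\int P^\top Dv\,d\cM\Big\rangle,\qquad v\in\cL^q .
\end{equation}
By (H1) and \eqref{kunita}, the right-hand side is a bounded linear form in $v$. So $\cD^P\eta$ exists, does not depend on $p$, and satisfies
\begin{equation}\label{bound}
\|\cD^P\eta\|_{\cL^p}\le C\sup_s|P(s)|\,\|\eta\|_p .
\end{equation}
In the notation of \cite{ACS}, $-\cD^GX(T)(t)$ is the term $\sum_jD_j^\top q_j(t;t)+\int_ZF^\top r(t,z;t)\theta(dz)$ of the first order condition.

\begin{lemma}\label{op}
Let (H1) hold.
\begin{enumerate}
\item[(a)] There is $\kappa\in\cL^p$, depending on $\eta$ but not on $P$, with $|\cD^P\eta(s)|\le|P(s)|\kappa(s)$.
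\item[(b)] If $\eta$ is $\mathcal F_c$-measurable, then $\cD^P\eta=0$ on $(c,T]$. If $\E^c\eta=0$, then $\cD^P\eta=0$ on $[0,c]$.
\item[(c)] Let $\eta=\int_0^T\!\int k\,d\cM$, where either $\E[k]<\infty$, or $k=\Phi Du$ with $u\in\cU^p$ and $\Phi$ a bounded deterministic matrix function. Then $\cD^P\eta=\int D^\top Pk\,d\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Testing \eqref{dual} with $P_{ij}v$ gives $\cD^P\eta=\sum_{i,j}P_{ij}\cD^{e_ie_j^\top}\eta$, which proves (a). The stochastic integral in \eqref{dual} has zero conditional mean given $\mathcal F_c$ if $v=0$ on $[0,c]$, and it is $\mathcal F_c$-measurable if $v=0$ on $(c,T]$. This proves (b). The first case of (c) is the It\^o isometry. For the second, apply the first to $u1_{\{|u|\le l\}}$, which tends to $u$ in $\cU^p$ as $l\to\infty$ by dominated convergence, and use \eqref{bound}.
\end{proof}

The operator and the lemma extend by linearity to complex $\eta,u,\Phi$. We also need a simple uniqueness principle.

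\begin{lemma}\label{volt}
Let $p>1$ and $v\in\cL^p(a,b)$. If $\|v\|_{\cL^p(c,b)}\le C\|\int_c^b|v|ds\|_p$ for all $c\in[a,b)$, then $v=0$.
\end{lemma}

\begin{proof}
If $v=0$ on $(c',b]$, H\"older's inequality gives $\|v\|_{\cL^p(c,c')}\le C(c'-c)^{1-1/p}\|v\|_{\cL^p(c,c')}$ for $c<c'$. Start at $c'=b$ and move left in steps of a fixed small length.
\end{proof}

\subsection{A stochastic maximum principle in $\cU^p$}

For $u\in\cU^p$, define the marginal cost of a deviation by
\begin{equation}\label{Lambda}
\Lambda^u(s)=R(s,s)u(s)+B(s)^\top\big(H(s)Y(s)+\mu(s)X(s)\big)+\cD^GX(T)(s).
\end{equation}
The next theorem adapts the characterization of \cite{ACS,HJZ2} to $p<2$.

\begin{theorem}\label{smp}
Let (H1)--(H2) hold and $1<p\le2$. Then $u\in\cU^p$ is an equilibrium if and only if $\Lambda^u=0$.
\end{theorem}

\begin{proof}
Use \eqref{dual} with the constant matrix $P=G(t)$ and the test processes $1_{\Omega'}v1_{(t,t+\varepsilon]}$, $\Omega'\in\mathcal F_t$. This gives
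\[
\E^t\langle G(t)X(T),\chi_0\rangle=\E^t\int_t^{t+\varepsilon}\langle\cD^{G(t)}X(T)(s),v\rangle ds .
\]
Together with the It\^o isometry, it turns \eqref{incr} into
\[
\Delta J(t,\varepsilon,v)=\E^t\int_t^{t+\varepsilon}\langle\Lambda(s;t),v\rangle ds+\frac\varepsilon2\langle S(t)v,v\rangle+O(\varepsilon^2),
\]
where $\Lambda(s;t)=R(t,s)u(s)+B(s)^\top\pi(t)+\cD^{G(t)}X(T)(s)$ and $\pi=HY+\mu X\in\cS^p(0,T)$. By (H1) and Lemma \ref{op}(a),
\[
\frac1\varepsilon\int_t^{t+\varepsilon}|\Lambda(s;t)-\Lambda^u(s)|ds\le C\int_t^{t+\varepsilon}(|u|+\kappa)ds+C\sup_{t\le s\le t+\varepsilon}|\pi(s)-\pi(t)| .
\]
The right-hand side is integrable and decreases to zero. So for every $t$, almost surely along any sequence $\varepsilon\downarrow0$,
\[
\frac{\Delta J(t,\varepsilon,v)}\varepsilon=\Big\langle\frac1\varepsilon\E^t\int_t^{t+\varepsilon}\Lambda^u(s)ds,\ v\Big\rangle+\frac12\langle S(t)v,v\rangle+o(1).
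\]
Sufficiency now follows from (H2).

Conversely, let $u$ be an equilibrium. By Lebesgue's differentiation theorem for $\mathbb L^1$-valued functions, the conditional average above tends to $\Lambda^u(t)$ in $\mathbb L^1$ for a.e.\ $t$, hence a.s.\ along some sequence. For such $t$, almost surely, $\langle\Lambda^u(t),v\rangle+\frac12\langle S(t)v,v\rangle\ge0$ for all $v\in\mathbb Q^m$. This forces $\Lambda^u(t)=0$.
\end{proof}

\section{Linear feedback and equilibria beyond a fold}

For $\Phi\in\mathbb C^{n\times n}$, put
\[
K(s,\Phi)=R(s,s)+\int D(s,z)^\top G(s)\Phi D(s,z)\,\nu(dz),\qquad L(s,\Phi)=B(s)^\top\big(H(s)\Phi+\mu(s)\big).
\]
The ansatz $Y=\Phi X$, $u=-\Psi X_-$ leads to the Riccati equation
\begin{equation}\label{ric}
\Phi'=\Phi B\Psi,\qquad \Psi=K(s,\Phi)^{-1}L(s,\Phi),\qquad \Phi(T)=I .
\end{equation}
It corresponds to system (4.11) of \cite{ACS} through $M(t,s)=G(t)\Phi(s)$, $\bar M(t,s)=\bar G(t)\Phi(s)$ and $\Upsilon(t,s)=\mu(t)$. The matrix $\Theta$, whose existence is assumed there, is $K^{-1}$. The noise enters \eqref{ric} only through its covariance $\int D\otimes D\,d\nu$.

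As long as \eqref{ric} is solvable, enlarging $\cU^2$ to $\cU^p$ changes nothing. The proof follows the decoupling idea of \cite{HJZ2}.

\begin{theorem}\label{regular}
Let (H1)--(H2) hold, $1<p\le2$, and let \eqref{ric} have a solution on $[a,T]$ with $K$ invertible. Then every equilibrium in $\cU^p$ satisfies $u=-\Psi X_-$ on $(a,T]$. If $a=0$, this feedback defines the unique equilibrium in $\cU^p$, and it belongs to $\cU^2$.
\end{theorem}

\begin{proof}
For $u\in\cU^p$ and $c\in[a,T]$, put $v=u+\Psi X_-$ and $\eta_c=\int_c^T\Phi Bv\,ds$. The product rule gives
\begin{equation}\label{ito}
X(T)=\Phi(c)X(c)+\eta_c+\int_c^T\!\!\int\Phi Du\,d\cM .
\end{equation}
Thus $Y(s)=\Phi(s)X(s)+\E^s\eta_s$ for $s\ge a$. By Lemma \ref{op}(b) and (c),
\[
\Lambda^u(s)=Kv(s)+B^\top H\,\E^s\eta_s+\cD^G\eta_c(s)\quad\text{on }(c,T].
\]
If $\Lambda^u=0$, then \eqref{bound} and Lemma \ref{volt} give $v=0$. If $a=0$, the closed-loop equation has a bounded gain, so it has a unique solution, which is square-integrable. For this solution $v=0$, and hence $\Lambda^u=0$.
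\end{proof}

\subsection{Folds of the Riccati equation}

Let $\delta(s,\Phi)=\det K$ and $V(s,\Phi)=\Phi B\adj(K)L$, where $\adj$ is the adjugate (equal to $1$ if $m=1$). Both functions are $C^1$ in $s$ and polynomial in $\Phi$, and \eqref{ric} reads $\delta\Phi'=V$.

\begin{definition}
Equation \eqref{ric} has a \emph{fold} at $t_0\in(0,T)$ if it has a solution on $(t_0,T]$ with $K$ invertible, the limit $\Phi_0=\Phi(t_0+)$ exists, and
\[
\delta(t_0,\Phi_0)=0,\qquad \gamma:=\partial_\Phi\delta(t_0,\Phi_0)\big[V(t_0,\Phi_0)\big]\ne0 .
\]
\end{definition}

This is the standard impasse point of implicit differential equations, whose square-root behaviour is classical \cite{Ra}. At a fold $V\ne0$, so $K$ has rank $m-1$ and
\begin{equation}\label{wl}
\adj(K)L\big|_{(t_0,\Phi_0)}=w\ell^\top,
\end{equation}
where $w\in\R^m$ spans the kernel of $K(t_0,\Phi_0)$ and $\ell\in\R^n$ is nonzero. The next lemma is proved in Appendix A.1.

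\begin{lemma}\label{cont}
Let (H1) hold, and let \eqref{ric} have a fold at $t_0$. For some $t_*\in[0,t_0)$, the solution extends to an absolutely continuous function $\Phi:[t_*,T]\to\mathbb C^{n\times n}$ that solves \eqref{ric} for $s\ne t_0$. With $\delta(s)=\delta(s,\Phi(s))$, we have for $s\ne t_0$
\begin{equation}\label{asym}
C^{-1}|s-t_0|^{1/2}\le|\delta(s)|\le C|s-t_0|^{1/2},\qquad\Big|\Psi(s)-\frac{w\ell^\top}{\delta(s)}\Big|\le C .
\end{equation}
Moreover, $\im\Phi(s)\ne0$ for every $s\in[t_*,t_0)$.
\end{lemma}

\begin{remark}\label{stable}
The graph of the real solution is an orbit of one of the $C^1$ vector fields $\pm(\delta,V)$. Since $\int ds/|\delta(s)|<\infty$, at a fold this orbit reaches $\{\delta=0\}$ in finite time, and $\gamma\ne0$ says that it does so transversally. A fold therefore persists under $C^1$-small changes of the coefficients.
\end{remark}

\subsection{The main theorem}

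\begin{theorem}\label{main}
Let (H1)--(H3) hold, and let \eqref{ric} have a fold at $t_0\in(0,T)$, with $w$ and $\ell$ as in \eqref{wl}.
\begin{enumerate}
\item[(i)] Suppose that $p=2$, or that $1<p<2$ and \eqref{J} fails. Then every equilibrium in $\cU^p$ vanishes on $[0,t_0]$, and there is none if $\langle\ell,x_0\rangle\ne0$.
\item[(ii)] Suppose that \eqref{J} holds. Then for every $x_0\in\R^n$, every $t_1\in[0,t_0)$ and every $u_0\in\cL^2(0,t_1)$, there is an equilibrium $u\in\bigcap_{1<p<2}\cU^p$ with $u=u_0$ on $[0,t_1]$.
\end{enumerate}
\end{theorem}

Put $f(z)=|D(t_0,z)w|$. Both parts use the following consequence of (H1) and \eqref{asym}:
\begin{equation}\label{split}
D(s,z)\Psi(s)=k_0(s,z)\ell^\top+k_1(s,z),\qquad k_0(s,z)=\frac{D(t_0,z)w}{\delta(s)},\qquad\sup_{s\ne t_0}\int|k_1(s,z)|^2\nu(dz)<\infty .
\end{equation}
For (ii) we also need to solve the closed-loop equation across $t_0$. This is done in Appendix A.2.

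\begin{lemma}\label{sde}
In the setting of Lemma \ref{cont}, assume \eqref{J}. Let $t_1\in[t_*,t_0)$, and let $\xi\in\mathbb L^2$ be $\mathcal F_{t_1}$-measurable and $\mathbb C^n$-valued. Then
\begin{equation}\label{closed}
\cX(s)=\xi+\int_{t_1}^sBU\,dr+\int_{t_1}^s\!\int DU\,d\cM,\qquad U=-\Psi\cX_-1_{(t_1,T]},
\end{equation}
has a solution with $\cX\in\cS^p(t_1,T)$ and $\re U,\im U\in\cU^p$ for all $p\in(1,2)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $u\in\cU^p$ be an equilibrium.

\emph{Step 1: $\langle\ell,X(t_0)\rangle=0$ a.s.} Suppose that $\Omega_0=\{\langle\ell,X(t_0)\rangle\ne0\}$ has positive probability. By right continuity, on $\Omega_0$ the function $|\langle\ell,X_-\rangle|$ is bounded away from zero on a random interval $(t_0,t_0+\varrho]$. By Theorem \ref{regular}, $u=-\Psi X_-$ on $(t_0,T]$. So \eqref{asym} gives $\int_{t_0}^T|u|^2ds=\infty$ on $\Omega_0$, which is a contradiction if $p=2$.

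Let $p<2$. We have $[Du]<\infty$ a.s.\ by admissibility, and $[k_1X_-]_{t_0,T}<\infty$ a.s.\ by \eqref{small}. By \eqref{split}, $[k_0\langle\ell,X_-\rangle]_{t_0,T}<\infty$ a.s. Also, almost surely, $[k_0]_{b,T}<\infty$ for all $b>t_0$. It follows that, on $\Omega_0$,
\[
\sum_{j=1}^d\int_{t_0}^T\frac{f(j)^2}{s-t_0}\,ds+\int_{t_0}^T\!\!\int_Z\frac{f(z)^2}{s-t_0}\,N(ds,dz)<\infty .
\]
The first term forces $D_j(t_0)w=0$ for all $j$. By Campbell's theorem \cite[Section 3.2]{Ki}, for a deterministic $g\ge0$ the sum $\iint g\,dN$ is a.s.\ infinite unless $\iint\min(1,g)\,d\theta\,ds<\infty$. Therefore
\[
\int_Zf^2\log^+\frac{T-t_0}{f^2}\,d\theta\le\int_Z\int_0^{T-t_0}\min\Big(1,\frac{f^2}r\Big)dr\,d\theta<\infty .
\]
Since $\int_Zf^2d\theta<\infty$, condition \eqref{J} holds, contrary to the hypothesis.

\emph{Step 2: $u=0$ on $[0,t_0]$.} By Step 1, for every $c\in[0,t_0)$,
\[
0=\ell\ell^\top X(c)+\ell\ell^\top\int_c^{t_0}Bu\,dr+\int_c^{t_0}\!\!\int\ell\ell^\top Du\,d\cM .
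\]
Apply $\cD^I$. Lemma \ref{op} gives
\[
\Sigma(s,\ell)u(s)=-\cD^I\Big(\ell\ell^\top\int_c^{t_0}Bu\,dr\Big)(s)\quad\text{on }(c,t_0].
\]
By (H1) and (H3), $\Sigma(s,\ell)^{-1}$ is bounded. So \eqref{bound} and Lemma \ref{volt} give $u=0$ on $[0,t_0]$. Then $X(t_0)=x_0$, and Step 1 gives $\langle\ell,x_0\rangle=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Extending $u_0$ by zero, we may assume $t_1\in[t_*,t_0)$. Let $X\in\cS^2(0,t_1)$ be the state produced by $u_0$. By Lemma \ref{cont} there is $e\in\R^n$ with
\[
y:=-\im\Phi(t_1)\,e\ne0 .
\]
Let $\zeta\in\mathbb L^2$ be a real $\mathcal F_{t_1}$-measurable variable, to be chosen later. Solve \eqref{closed} with $\xi=X(t_1)+i\zeta e$, and put
\[
u=u_0\ \text{ on }[0,t_1],\qquad u=\re U\ \text{ on }(t_1,T].
\]
Then $u\in\cU^p$ for all $p\in(1,2)$. Since $B$ and $D$ are real, its state on $[t_1,T]$ is $X=\re\cX$.

\emph{Step 1: the players after $t_1$.} As $\Phi$ is absolutely continuous, the product rule applies across $t_0$. As in \eqref{ito}, it gives
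\[
\cX(T)=\Phi(c)\cX(c)+\int_c^T\!\!\int\Phi DU\,d\cM,\qquad c\in[t_1,T].
\]
Hence $\E^s\cX(T)=\Phi(s)\cX(s)$ for $s\ge t_1$. By Lemma \ref{op}, $\cD^G\cX(T)=(K-R(s,s))U$ on $(t_1,T]$. Taking real parts in these identities, we find
\[
\Lambda^u=\re(KU+L\cX)=0\quad\text{on }(t_1,T],
\]
whatever the choice of $\zeta$.

\emph{Step 2: the players before $t_1$.} By Step 1,
\[
Y(t_1)=\re(\Phi(t_1)\xi)=\eta+\zeta y,\qquad \eta:=\re\Phi(t_1)\,X(t_1)\in\mathbb L^2 .
\]
Thus $\zeta$ shifts the expected terminal state without affecting the state up to $t_1$. By Lemma \ref{op}(b), $\cD^GX(T)=\cD^GY(t_1)$ on $[0,t_1]$. On this interval, therefore,
\begin{equation}\label{early}
\Lambda^u(s)=\Lambda_0(s)+B(s)^\top H(s)y\;\E^s\zeta+\cD^G(\zeta y)(s),
\end{equation}
where
\[
\Lambda_0(s)=R(s,s)u_0(s)+B(s)^\top\big(H(s)\E^s\eta+\mu(s)X(s)\big)+\cD^G\eta(s).
\]
The process $\Lambda_0$ does not depend on $\zeta$, and we take its predictable version in $\cL^2(0,t_1)$.

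Put $g(s,z)=D(s,z)^\top G(s)y$. The matrix $\Sigma_y(s)=\int gg^\top d\nu=\Sigma(s,G(s)y)$ has a bounded inverse, by (H1) and (H3). The scalar linear equation
\[
d\zeta(s)=-\int g(s,z)^\top\Sigma_y(s)^{-1}\Big(\Lambda_0(s)+B(s)^\top H(s)y\,\zeta(s-)\Big)\cM(ds,dz),\qquad\zeta(0)=0,
\]
thus has a solution on $[0,t_1]$, which is a square-integrable martingale. Choose $\zeta=\zeta(t_1)$. Then $\E^s\zeta=\zeta(s)$, and Lemma \ref{op}(c) gives
\[
\cD^G(\zeta y)(s)=-\Lambda_0(s)-B(s)^\top H(s)y\,\zeta(s-).
\]
By \eqref{early}, $\Lambda^u=0$ on $[0,t_1]$ as well. Theorem \ref{smp} shows that $u$ is an equilibrium.
\end{proof}

In case (ii) the equilibria from each $x_0$ form an affine space of infinite dimension. The criterion can also be stated with bounded controls, for which all costs are finite.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, let $1<p<2$ and $\langle\ell,x_0\rangle\ne0$. Condition \eqref{J} holds if and only if there are bounded controls $u_l$ with $\sup_l\|u_l\|_{\cU^p}<\infty$ and $\|\Lambda^{u_l}\|_{\cL^p}\to0$.
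\end{corollary}

\begin{proof}
The map $u\mapsto\Lambda^u$ is affine and continuous from $\cU^p$ to $\cL^p$. Under \eqref{J}, take $u_l=u1_{\{|u|\le l\}}$ for an equilibrium $u$.

For the converse, note that a predictable $ds\otimes d\mathbb P$-null set a.s.\ contains no jump time of $N$. So $\cU^p$ is complete, by Fatou's lemma. By the BDG and Doob inequalities, $u\mapsto(u,\iint Du\,d\cM)$ identifies it with a closed subspace of $\cL^p\times\mathbb L^p$, and hence it is reflexive. A weak limit point $u$ of $(u_l)$ satisfies $\Lambda^u=0$. Theorem \ref{main}(i) then implies \eqref{J}.
\end{proof}

\section{Some applications}

No fold can occur if $n=1$, $R\ge0$, $G>0$ and (H1), (H3) hold. Indeed, $\Psi$ would be integrable by \eqref{asym}, so that $\Phi_0=\exp(-\int_{t_0}^TB\Psi\,ds)>0$ and $K(t_0,\Phi_0)>0$. We now show that two state variables suffice, even with uniformly convex costs.

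In both examples $n=2$, $m=1$, and the noise term is $u\,d\Xi$. Here $\Xi$ is a planar L\'evy martingale with bounded jumps and covariance matrix $\Pi>0$ per unit time. We take $F(z)=z$, so that $\theta$ is the L\'evy measure of $\Xi$. Condition \eqref{J} becomes
\begin{equation}\label{J1}
\Xi\text{ has no Gaussian part},\qquad\int_{|z|<1}|z|^2\log(1/|z|)\,\theta(dz)<\infty .
\end{equation}
It holds for compound Poisson noise and for truncated stable noise of any index $\alpha<2$. It fails in the presence of a Brownian component, however small. It also fails for pure jump noise whose radial L\'evy measure is $r^{-3}\log^{-2}(1/r)\,dr$ near zero. After a linear transformation, each of these types can have any prescribed covariance $\Pi>0$.

\subsection{A mean-variance problem with two accounts}

Consider
\[
dX_1=u\,d\Xi_1,\qquad dX_2=u\,ds+u\,d\Xi_2,\qquad\Pi=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\quad0<\rho<1,
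\]
with the cost
\[
J(t,\xi,u)=\frac12\E^t\int_t^Tu^2ds+\frac12\mathrm{Var}^t[X_1(T)]+\frac12\mathrm{Var}^t[X_2(T)]-\mu_1(t)\,\xi_1\,\E^t[X_2(T)],
\]
where $\mu_1>0$ is $C^1$. The first account sets the weight given to the expected return on the second. Assumptions (H1)--(H3) hold, with $G=I$, $H=0$ and $\mu=-\mu_1e_2e_1^\top$.

Put $\Phi=I+\phi\,e_2e_1^\top$. Then $L=-\mu_1e_1^\top$ and $K=1+\tr(\Phi\Pi)=3-\rho\phi$. Equation \eqref{ric} becomes $\phi'=-\mu_1/K$ with $\phi(T)=0$, so
\begin{equation}\label{mv}
K(s)^2=9-2\rho\int_s^T\mu_1(r)\,dr .
\end{equation}
If $2\rho\int_0^T\mu_1\,dr<9$, Theorem \ref{regular} gives the unique equilibrium $u=(\mu_1/K)X_{1-}$, for every noise.

Let $2\rho\int_0^T\mu_1\,dr>9$. The zero $t_0$ of \eqref{mv} is a fold, since $\gamma=\tr(V\Pi)=\rho\mu_1(t_0)>0$, and $\ell$ is parallel to $e_1$. So for $X_1(0)\ne0$ and $1<p<2$, an equilibrium in $\cU^p$ exists if and only if \eqref{J1} holds.

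Here the complex continuation is global. Take the principal square root in \eqref{mv}, which is imaginary for $s<t_0$, and put $\psi=\mu_1/K$. Suppose that $\Xi$ is compensated compound Poisson, with $\Xi_1(s)=\sum_{r\le s}\Delta\Xi_1(r)-\beta s$. Step 1 of the proof of Theorem \ref{main}(ii), with $t_1=0$ and $\zeta=0$, gives the explicit equilibrium
\[
\hat u(s)=X_1(0)\,\re\Big\{\psi(s)\,e^{-\beta\int_0^s\psi(r)dr}\prod_{r<s}\big(1+\psi(r)\Delta\Xi_1(r)\big)\Big\}.
\]

\subsection{A regulator whose target is the current state}

We keep the cost of \cite[Section 5.2]{ACS},
\[
J(t,\xi,u)=\frac12\E^t\Big[\int_t^Tu^2ds+h(t)|X(T)-\xi|^2\Big],
\]
and consider the planar system
\[
dX_1=u\,d\Xi_1,\qquad dX_2=(X_1+u)\,ds+u\,d\Xi_2,\qquad\Pi=\frac13\begin{pmatrix}1&-3\\-3&11\end{pmatrix}.
\]

\begin{theorem}\label{reg}
There is $\tau_0\in(5,\infty)$ with the following property. Let $T>\tau_0$, and let $h$ be sufficiently close to $1$ in $C^1[0,T]$. Then (H1)--(H3) hold, the Riccati equation has a fold in $(0,T)$, and Theorem \ref{main} applies. In particular, if $X_1(0)\ne0$ and $1<p<2$, an equilibrium in $\cU^p$ exists if and only if \eqref{J1} holds.
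\end{theorem}

The proof is in Appendix A.3. The theorem covers $h\equiv1$, and hyperbolic weights $h(t)=(1+ct)^{-1}$ with $c>0$ small.

\bigskip
\noindent{\Large Conclusion and future work.} \textit{While the Riccati equation is regular, the equilibrium is unique in $L^p$, $1<p\le2$, and its gain depends only on the covariance of the noise. Beyond a fold, under (H1)--(H3) and for $1<p<2$, the Gaussian part and a logarithmic moment of the small jumps decide between non-existence for almost every initial state and arbitrary early behaviour. We have not treated other kinds of breakdown, running state costs, state-dependent noise or inhomogeneous terms. It would also be interesting to know whether a natural refinement selects one of the equilibria of Theorem \ref{main}(ii).}

\section{Appendix: Additional proofs}

\noindent\textbf{A.1. Proof of Lemma \ref{cont}.} Along any real or complex solution of $\delta\Phi'=V$,
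\begin{equation}\label{sq}
\frac d{ds}\delta^2=2\tilde\gamma(s,\Phi),\qquad\tilde\gamma:=\delta\,\partial_s\delta+\partial_\Phi\delta[V].
\end{equation}
The function $\tilde\gamma$ is continuous, and $\tilde\gamma(t_0,\Phi_0)=\gamma$. For the real solution this gives $\delta(s)^2\sim2\gamma(s-t_0)$ as $s\downarrow t_0$. Hence $\gamma>0$, and $|\delta(s)|\ge C^{-1}(s-t_0)^{1/2}$ on $(t_0,T]$.

Choose a compact neighbourhood $\mathcal O$ of $(t_0,\Phi_0)$ in $(0,T)\times\mathbb C^{n\times n}$ on which $\re\tilde\gamma\ge\gamma/2$. For small $\alpha>0$, solve $\Phi'=V/\delta$ backward from
\[
\Phi^\alpha(t_0)=\Phi_0+i\alpha V(t_0,\Phi_0).
\]
At this point $\delta^2=-\alpha^2\gamma^2+O(\alpha^3)$ has negative real part. By \eqref{sq}, as long as the solution stays in $\mathcal O$, the quantity $\re\delta^2$ decreases as $s$ decreases. So $\delta$ stays away from zero, and
\begin{equation}\label{neg}
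\re\big(\delta(s,\Phi^\alpha(s))^2\big)\le-\gamma(t_0-s),\qquad|(\Phi^\alpha)'(s)|\le C(t_0-s)^{-1/2},
\end{equation}
with $C$ independent of $\alpha$. The last bound is integrable. Therefore, for all small $\alpha$, the solutions exist and stay in $\mathcal O$ on a common interval $[t_*,t_0]$, and they are equicontinuous there.

Let $\Phi$ be a uniform limit along a sequence $\alpha\to0$. It satisfies $\Phi(t_0)=\Phi_0$ and the first inequality in \eqref{neg}. By dominated convergence it solves the integral form of $\Phi'=V/\delta$. For $s<t_0$ we have $\re(\delta(s)^2)<0$, so $\delta(s)$ is not real, and neither is $\Phi(s)$.

On both sides of $t_0$ we now have $|\delta(s)|\ge C^{-1}|s-t_0|^{1/2}$. Thus $\Phi'$ is integrable and $|\Phi(s)-\Phi_0|\le C|s-t_0|^{1/2}$. Since $\delta$ and $\adj(K)L$ are locally Lipschitz in $(s,\Phi)$,
\[
|\delta(s)|+|\adj(K)L-w\ell^\top|\le C|s-t_0|^{1/2}.
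\]
This proves \eqref{asym}, because $\Psi=\adj(K)L/\delta$. \qed

\medskip
\noindent\textbf{A.2. Proof of Lemma \ref{sde}.} Fix $p\in(1,2)$. By \eqref{J}, the kernel $k_0$ in \eqref{split} is supported on $Z$. Write
\[
D\Psi=k_2+k_3,\qquad k_2(s,z)=k_0(s,z)\ell^\top1_{\{|s-t_0|<f(z)^2\}} .
\]
By \eqref{asym}, \eqref{split} and \eqref{J},
\begin{align*}
\int_{t_1}^T\!\!\int_Z|k_2|^pd\theta\,ds&\le C\int_Zf^p\int_0^{f^2}r^{-p/2}dr\,d\theta=\frac{2C}{2-p}\int_Zf^2d\theta<\infty,\\
\int_{t_1}^T\!\!\int|k_3|^2d\nu\,ds&\le C+C\int_Zf^2\log^+\frac T{f^2}\,d\theta<\infty .
\end{align*}
For $t_1\le b<c\le T$, put
\[
\omega(b,c)=\int_b^c|\Psi|ds+\Big(\int_b^c\!\!\int_Z|k_2|^pd\theta\,ds\Big)^{1/p}+\Big(\int_b^c\!\!\int|k_3|^2d\nu\,ds\Big)^{1/2}.
\]
For $x\in\cS^p(b,c)$, apply the second inequality of \eqref{small} to $k_2x_-$ and the first to $k_3x_-$. This gives
\begin{equation}\label{picard}
\Big\|\int_b^c|B\Psi x|ds\Big\|_p+\big\|[D\Psi x_-]_{b,c}^{1/2}\big\|_p\le C\,\omega(b,c)\,\|x\|_{\cS^p(b,c)} .
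\end{equation}
By absolute continuity of the integral, $\omega(b,c)\to0$ uniformly as $c-b\to0$. By the BDG inequality, the Picard map of \eqref{closed} is therefore a contraction of $\cS^p(b,c)$ on each interval of a sufficiently fine finite partition. This yields a unique solution in $\cS^p(t_1,T)$, and by uniqueness it is the same for all $p\in(1,2)$. Finally, $\E[DU]^{p/2}<\infty$ by \eqref{picard}, and $U\in\cL^p$ because $\int_{t_1}^T|\Psi|^pds<\infty$. \qed

\medskip
\noindent\textbf{A.3. Proof of Theorem \ref{reg}.} Let $A=e_2e_1^\top$ and $\tau=T-s$. Apply Remark \ref{drift} with $\Gamma=I+\tau A$, and drop the term $\frac12h(t)|\xi|^2$, which does not depend on the control. Then $B=e_2$, $G=H=hI$, $\mu=-h(I-\tau A)$, and the covariance is $\Gamma\Pi\Gamma^\top$. So (H1)--(H3) hold. As $\Gamma$ is invertible, \eqref{J} is equivalent to \eqref{J1}.

The solution of \eqref{ric} has the form $\Phi=I+(\phi-\tau)A$, for which $L=h\phi\,e_1^\top$. So at any fold $\ell$ is parallel to $e_1$, and $\Gamma$ does not change the first coordinate of the state. By Remark \ref{stable}, it remains to find a fold when $h\equiv1$. In that case
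\[
K=1+\tr\big((I+\tau A^\top)(I+\phi A)\Pi\big)=2+\tfrac13(\tau-3)(\phi-3),\qquad\frac{d\phi}{d\tau}=1-\frac\phi K,\qquad\phi|_{\tau=0}=0 .
\]
In a new time variable $\lambda$, consider the planar system
\[
\dot\tau=K,\qquad\dot\phi=K-\phi,\qquad(\tau,\phi)(0)=(0,0).
\]
Initially $K=5$. For $\lambda>0$, up to and including the first zero of $K$, we have $\phi(\lambda)=\int_0^\lambda e^{r-\lambda}K\,dr>0$. Also $\phi<3$, because $\dot\phi=-1$ on the line $\phi=3$.

Suppose that $K$ never vanishes. The solution is then global, since $\phi$ is bounded and $K$ is affine in $\tau$. If $\tau\to\infty$, the inequality $K>0$ forces $\phi\to3$. But $K\le2$ for $\tau\ge3$, so $\limsup\dot\phi\le-1$, which is impossible. Hence the increasing functions $\tau$ and $\tau-\phi$ are bounded, and the orbit converges to the only rest point, $(5,0)$. The Jacobian there is
\[
\begin{pmatrix}-1&2/3\\-1&-1/3\end{pmatrix},
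\]
with eigenvalues $(-2\pm i\sqrt5)/3$. The orbit therefore spirals around $(5,0)$, which contradicts $\phi>0$.

So $K$ has a first zero, at a point $(\tau_0,\phi_0)$ with $0<\phi_0<3$ and $\tau_0=3+6/(3-\phi_0)>5$. There $V=\phi_0A$, and
\[
\gamma=\tr(\Gamma^\top V\Gamma\Pi)=\tfrac13\phi_0(\tau_0-3)>0 .
\]
For $T>\tau_0$, this is a fold at $t_0=T-\tau_0$. \qed

\end{document}
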